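# A notion of recurrence determining how many labels a related task needs

Claude

*Autonomous unpublished manuscript*

**Abstract** In the model of Ben-David and Schuller Borbely, related tasks differ by transformations from a known group $\mathcal F$. Auxiliary tasks identify a good hypothesis up to a transformation, and labeled examples of the target task identify the transformation. We ask how many of these labels are needed when unlabeled target data are available. For every group and every class of finite VC-dimension, the answer is governed by one number $\rho$, the largest long-run frequency with which iterating a single transformation can change a label. No target labels are needed for excess error $\epsilon>\rho$. For $\epsilon\le\rho/100$, the number needed is of order $\rho\ln(2/\rho)/\epsilon^2$, up to a factor of the largest VC-dimension of an orbit.

We then show that label-free transfer can succeed even when orbits have infinite VC-dimension. Any Boolean combination of $t$ closed convex sets in $\mathbb R^d$ can be transferred across an unknown shift and dilation using $O(dt^2/\epsilon^2)$ unlabeled points, and this bound is optimal in all three parameters. None of the results makes an assumption on the data distribution.

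**Keywords** Learning theory · Multi-task learning · Task relatedness · Unlabeled data · Label complexity · Recurrence · Convex sets

## 1 Introduction

A classifier trained for one sensor often has to be used with another, which sees the same population through a different calibration. Collecting readings from the new sensor is cheap, and labeling them is not. A common remedy is to transform the new readings until their distribution resembles the old one, and then to apply the old classifier. This can fail badly, because a transformation may match the two distributions perfectly while exchanging the classes.

Ben-David and Schuller Borbely (2008) gave a model for such situations. Their tasks are images of one distribution under members of a known group $\mathcal F$. Their learner first uses all the tasks to choose an orbit $[h]=\{h\circ f:f\in\mathcal F\}$ in a hypothesis class $\mathbb H$. It then chooses a member of that orbit using $\tilde O(d_{\max}/\epsilon^2)$ labeled target examples, where $d_{\max}$ is the largest VC-dimension of an orbit. In their main example, axis-aligned rectangles in $\mathbb R^d$ under shifts, this lowers the relevant dimension from $2d$ to about $3d/2$.

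In this model the transformation moves the unlabeled distribution along with the labels, and the second stage makes no use of that fact. We therefore ask: *for which pairs $(\mathcal F,\mathbb H)$ does the target task need labels at all, and how many does it need?*

The answer depends on the dynamics of single transformations. Follow a point along $x,u(x),u^2(x),\dots$ for some $u\in\mathcal F$, and count how often a hypothesis changes its value. Let $\rho$ be the largest frequency of changes that can be sustained over arbitrarily long stretches. We prove that, for every class of finite VC-dimension, the number $\Lambda(\epsilon)$ of target labels needed is zero when $\epsilon>\rho$, and that

$$c\,\frac{\rho\ln(2/\rho)}{\epsilon^2}\ \le\ \Lambda(\epsilon)\ \le\ C\,d_{\max}\frac{\rho\ln(2/\rho)}{\epsilon^2}\qquad\text{when }0<\epsilon\le\rho/100 .$$

So target labels can be dispensed with at every accuracy if and only if $\rho=0$. This is the case for rectangles under shifts. It is never the case for a finite group that moves some hypothesis.

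Our second main result concerns infinite $d_{\max}$. The translates of a single convex body in $\mathbb R^3$ can have infinite VC-dimension, and then no fixed number of labeled target examples suffices, by itself, to learn the target. We show that $O(1/\epsilon^2)$ *unlabeled* points from each of the two tasks do suffice.

Section 2 sets up the model and defines $\rho$. Section 3 describes an alignment procedure, and Sect. 4 proves the bounds on the number of labels. Section 5 treats convex sets. Section 6 examines how much unlabeled data is needed in general.

### 1.1 Previous work

The analysis of Ben-David and Schuller Borbely builds on Baxter (2000), and both use labeled data from every task. Transfer to an unlabeled target is the subject of domain adaptation. Ben-David et al. (2010a) bound the target error by the source error, a divergence between the marginals, and the best joint error on the two tasks. The last term cannot be estimated without target labels, and closeness of the marginals alone guarantees nothing (Ben-David et al. 2010b). Our alignment procedure uses a square-root variant of their divergence. What we add is an exact condition on $(\mathcal F,\mathbb H)$ under which aligning the marginals forces the labels to align.

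The closest work concerns identifiability of maps between domains, where symmetries of the marginal are a known obstruction. Gulrajani and Hashimoto (2022) give sufficient conditions on the distribution, for instance on its third moments, under which a linear map is identifiable. Shrestha and Fu (2024) remove the ambiguity by matching several conditional distributions, and Shrestha et al. (2026) do so with a sparsity assumption and one paired example. For monotone maps there is the classical method of matching quantiles (see Rosenblatt 1952). Our condition is necessary as well as sufficient, applies to arbitrary groups, and gives sample sizes that do not depend on the distribution. It does not require the map itself to be identifiable.

Hanneke and Kpotufe (2019) measure the value of target labels by comparing the excess errors of the same hypothesis on the two tasks. Shao et al. (2022) and Montasser et al. (2024) study learning under transformations, with one predictor serving all transformed versions of the data. Here the predictor has to move with the data.

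Several ideas in the proofs are classical. Lemma 1 is a quantitative relative of Poincaré's recurrence theorem. The lower bounds use the near-invariance of long intervals of integers, together with the methods of Fano, Le Cam and Assouad (see Tsybakov 2009). Section 5 uses the leave-one-out argument of Haussler et al. (1994). The convex body whose translates have infinite VC-dimension is due to Naszódi and Taschuk (2010).

## 2 A model for related tasks with unlabeled data

Let $\mathbb H$ be a class of functions $\mathcal X\to\{0,1\}$. Let $\mathcal F$ be a group of bijections of $\mathcal X$ such that $h\circ f\in\mathbb H$ whenever $h\in\mathbb H$ and $f\in\mathcal F$. Put $d_{\max}=\sup_h\text{VC-dim}([h])$. We assume $d_{\max}\ge1$, since otherwise no hypothesis is moved.

For a distribution $P$ on $\mathcal X\times\{0,1\}$, let $Er^P(g)=P(g(x)\ne b)$ and $Er^P(\mathbb H)=\inf_{h\in\mathbb H}Er^P(h)$. Following Ben-David and Schuller Borbely, $f[P]$ is the law of $(f^{-1}(x),b)$ for $(x,b)\sim P$. Hence

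$$Er^{f[P]}(h\circ f)=Er^P(h)\qquad\text{and}\qquad Er^{f[P]}(\mathbb H)=Er^P(\mathbb H).$$

We consider a *source* task $P$ and a *target* task $Q=f[P]$, with marginals $\mu$ and $\nu$ on $\mathcal X$. Writing $\mu(e)$ for the mean of a function $e$, we have

$$\nu(e\circ f)=\mu(e).\tag{2.1}$$

When there are many related tasks, one of them can serve as the source for all the others. The learner knows $\mathcal F$ and $\mathbb H$, but neither $P$ nor $f$. It may be randomized and may output any classifier.

**Definition 1** Suppose a learner receives $m$ labeled source examples, $m$ unlabeled target examples and $\ell$ labeled target examples, all independent. The *label complexity* $\Lambda(\epsilon)$ is the least $\ell$ for which there are a finite $m$ and a learner whose output $g$ satisfies
$$\mathbb E\,Er^Q(g)\le Er^Q(\mathbb H)+\epsilon\qquad\text{for all }P\text{ and all }f\in\mathcal F .$$

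We also isolate the problem of moving a classifier that has already been trained.

**Definition 2** Suppose a learner receives $h\in\mathbb H$ and independent unlabeled samples of size $m$ from $\mu$ and from $\nu$. The *transfer loss* of its output $g$ is $\nu(g\neq h\circ f)$. The *transfer complexity* $M(\epsilon)$ is the least $m$ for which some learner has expected transfer loss at most $\epsilon$ for all $h$, $\mu$ and $f$.

The target error of $g$ is at most $Er^P(h)$ plus the transfer loss. Definition 2 is meaningful even when $\mathbb H$ has infinite VC-dimension.

Throughout, $0<\epsilon\le1$, the minimum of an empty set is $\infty$, and $c,C$ are positive absolute constants that may change between occurrences. We make the customary assumption that the functions, suprema and selections below are measurable. All our lower bounds use finitely supported distributions, and they hold even if the learner is told $P$.

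### 2.1 Our notion of recurrence

**Definition 3** For $k\ge1$, let
$$a(k)=\max_{h\in\mathbb H,\ u\in\mathcal F,\ x\in\mathcal X}\ \bigl|\{0\le i<k:\ h(u^i(x))\ne h(u^{i+1}(x))\}\bigr| .$$
The *alternation rate* of $(\mathcal F,\mathbb H)$ is $\rho=\lim_{k\to\infty}a(k)/k$.

Since $a(k+k')\le a(k)+a(k')$, the limit exists and equals $\inf_k a(k)/k$. Here are three examples.

- For convex sets under shifts, a trajectory moves along a line in one direction. So $a(k)\le2$ and $\rho=0$.
- Let $\mathbb H$ be the axis-aligned rectangles, and let $\mathcal F$ apply an arbitrary increasing bijection to each coordinate. Every coordinate of a trajectory is monotone, so the times spent in a rectangle form an interval. Again $a(k)\le2$.
- If $u$ has finite order $n$ and $h\circ u\ne h$, then some trajectory changes label at least twice in every $n$ steps. So $\rho\ge2/n$.

Thus an infinite-dimensional group can have $\rho=0$, while a group with two elements can have $\rho=1$.

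## 3 Aligning $\mathcal F$-related tasks

For $h\in\mathbb H$, let $\mathcal D_h$ be the class of indicators of the sets $\{x:h'(x)\ne h''(x)\}$ with $h',h''\in[h]$. It is closed under composition with members of $\mathcal F$. By Sauer's lemma its VC-dimension is at most $10d_{\max}$.

**Definition 4** (Alignment paradigm) Given $h$, a tolerance $\beta>0$, and the empirical distributions $\hat\mu,\hat\nu$ of the two unlabeled samples, choose $\hat f\in\mathcal F$ such that
$$\Bigl|\sqrt{\hat\nu(e\circ\hat f)}-\sqrt{\hat\mu(e)}\Bigr|\le2\beta\qquad\text{for all }e\in\mathcal D_h .$$
If there is no such transformation, let $\hat f$ be the identity. Output $h\circ\hat f$.

The residual transformation $u=\hat f\circ f^{-1}$ nearly preserves $\mu$ on $\mathcal D_h$. If $u$ changes many labels in one step, it must therefore keep changing many labels for a long time. The next lemma makes this precise.

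**Lemma 1** Let $u\in\mathcal F$ satisfy $|\sqrt{\mu(e\circ u)}-\sqrt{\mu(e)}|\le\tau$ for all $e\in\mathcal D_h$. Then, for every $k\ge 1$,
$$\sqrt{\mu(h\circ u\ne h)}\le\sqrt{a(k)/k}+k\tau .$$

*Proof* Let $e_i$ be the indicator of $\{h\circ u^i\ne h\circ u^{i+1}\}$. Pointwise, $e_0+\dots+e_{k-1}\le a(k)$, so $\mu(e_i)\le a(k)/k$ for some $i<k$. Each $e_j$ belongs to $\mathcal D_h$, and $e_{j+1}=e_j\circ u$. Hence $\sqrt{\mu(e_0)}\le\sqrt{\mu(e_i)}+i\tau$. $\square$

## 4 Label complexity bounds

### 4.1 Background

Let $\mathcal E$ be a class of indicator functions of VC-dimension at most $v$, where $v\ge1$. Let $\hat\mu$ be the empirical distribution of $m$ independent draws from $\mu$.

The first fact follows from Sauer's lemma and the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al. 2005, Theorem 5.1).

**Fact 1** Let $0<\beta,\delta\le1/2$ and $m\ge C(v\ln(1/\beta)+\ln(1/\delta))/\beta^2$. With probability at least $1-\delta$, every $e\in\mathcal E$ satisfies $|\sqrt{\hat\mu(e)}-\sqrt{\mu(e)}|\le\beta$.

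The second is the local maximal inequality of van der Vaart and Wellner (2011), combined with the packing bound of Haussler (1995).

**Fact 2** If $0<\sigma\le1$ and $\mu(e)\le\sigma$ for all $e\in\mathcal E$, then
$$\mathbb E\sup_{e\in\mathcal E}|\hat\mu(e)-\mu(e)|\le C\left(\sqrt{\frac{v\sigma\ln(2/\sigma)}m}+\frac{v\ln(2/\sigma)}m\right).$$
In particular, the left side is always at most $C\sqrt{v/m}$.

The third is Fano's inequality, together with a standard bound on mutual information.

**Fact 3** Let $\theta$ be uniform on $N\ge2$ values, and suppose it can be guessed from $T$ with success probability $\alpha$. Then, for any fixed distribution $R$,
$$\alpha\ln N-\mathrm{Ent}(\alpha)\le I(\theta;T)\le\max_\theta\mathrm{KL}\bigl(\mathrm{Law}(T\mid\theta)\,\|\,R\bigr),$$
where $\mathrm{Ent}\le\ln2$ is the binary entropy.

For $0<\gamma\le1/2$, let $P_{\mu,h}$ denote the task with marginal $\mu$ whose label is $h(x)$ with probability $(1+\gamma)/2$ and $1-h(x)$ otherwise. Direct computation, with $\gamma\ln\frac{1+\gamma}{1-\gamma}\le3\gamma^2$, gives

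$$Er^{P_{\mu,h}}(g)-Er^{P_{\mu,h}}(h)=\gamma\,\mu(g\ne h),\qquad \mathrm{KL}(P_{\mu,h}\|P_{\mu,h'})\le3\gamma^2\mu(h\ne h').\tag{4.1}$$

### 4.2 Upper bounds

**Theorem 1** Let $0<\beta,\delta\le1/2$ and $m\ge C(d_{\max}\ln(1/\beta)+\ln(1/\delta))/\beta^2$. With probability at least $1-2\delta$, the conclusion of Fact 1 holds on $\mathcal D_h$ for both unlabeled samples. On that event, for every $k\ge1$, the alignment paradigm satisfies
$$\sqrt{\nu(h\circ\hat f\ne h\circ f)}\le\sqrt{a(k)/k}+4k\beta .$$

*Proof* The probability bound is Fact 1, applied twice. On that event, (2.1) shows that $f$ meets the requirement of Definition 4. Hence $\hat f$ meets it too, and
$$\Bigl|\sqrt{\nu(e\circ\hat f)}-\sqrt{\mu(e)}\Bigr|\le4\beta\qquad\text{for all }e\in\mathcal D_h .$$
Put $u=\hat f\circ f^{-1}$. By (2.1), $\nu(e\circ\hat f)=\mu(e\circ u)$ and $\nu(h\circ\hat f\ne h\circ f)=\mu(h\circ u\ne h)$. Now apply Lemma 1. $\square$

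**Theorem 2** Let $\mathbb H$ have finite VC-dimension. If $\epsilon>\rho$, then $\Lambda(\epsilon)=0$. If $\epsilon\le\rho$, then
$$\Lambda(\epsilon)\le C\,d_{\max}\frac{\rho\ln(2/\rho)}{\epsilon^2}.$$
In both cases the learner outputs a member of $\mathbb H$.

*Proof* Let $h$ minimize the empirical error on half of the source sample. By Fact 2, its expected excess error on $P$ tends to zero as $m\to\infty$, uniformly in $P$. Condition on $h$, and run the alignment paradigm with the other half and with equally many unlabeled target points. Put $g=h\circ\hat f$.

Take $k$ large, then $\beta$ and $\delta$ small, and then $m$ large. By Theorem 1, the expected transfer loss falls below any prescribed number greater than $\rho$. This proves the first claim.

Now let $\epsilon\le\rho$. Choose $k$ and $\beta\le\sqrt\rho/4$ so that $\sqrt{a(k)/k}+4k\beta\le\sqrt{2\rho}$, and put $\delta=\epsilon/8$. Take $m$ so large that Theorem 1 applies and the expected excess error of $h$ is at most $\epsilon/4$. Define
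$$B=\{h'\in[h]:\hat\nu(h'\ne g)\le3\rho\},$$
and output a member $h^\diamond$ of $B$ with the fewest errors on the $\ell$ labeled target examples.

Condition on unlabeled samples for which the event of Theorem 1 holds. Since $\sqrt2+\frac14\le\sqrt3$, we have $h\circ f\in B$. Since $\sqrt3+\frac14\le2$, every $h'\in B$ satisfies $\nu(h'\ne g)\le\sigma:=\min\{1,4\rho\}$. The difference between the losses of $h'$ and $g$ at $(x,b)$ is
$$\mathbf 1[h'(x)\ne b=g(x)]-\mathbf 1[h'(x)=b\ne g(x)] .$$
As $h'$ ranges over $B$, each of these indicators ranges over a class of VC-dimension at most $d_{\max}$ whose members have mean at most $\sigma$. Fact 2 and the choice of $h^\diamond$ therefore give
$$\mathbb E\,Er^Q(h^\diamond)-Er^Q(h\circ f)\le C\left(\sqrt{\frac{d_{\max}\,\rho\ln(2/\rho)}\ell}+\frac{d_{\max}\ln(2/\rho)}\ell\right).$$
For $\ell$ as in the statement this is at most $\epsilon/2$, where the second term is controlled using $\epsilon\le\rho$. The failure event and the excess error of $h$ contribute at most $\epsilon/4$ each. $\square$

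### 4.3 A lower bound for *every* group and class

A positive alternation rate immediately gives two hypotheses that unlabeled data cannot tell apart. To obtain the factor $\ln(2/\rho)$ we need about $1/\rho$ of them. They exist because the bound $\rho$ also applies to every power of a transformation.

Let $\Sigma$ be the set of sequences $s\in\{0,1\}^{\mathbb Z}$ that agree, on each finite interval, with some sequence of the form $(h(u^i(x)))_i$. This set is compact and shift-invariant.

**Lemma 2** If $\rho>0$, there are $s\in\Sigma$ and a finite set $\Theta$ of nonnegative integers, with $|\Theta|\ge\max\{2,1/(3\rho)\}$, such that for all distinct $\theta,\theta'\in\Theta$ the limit
$$\lim_{k\to\infty}\tfrac1k\,\bigl|\{0\le i<k:s_{i+\theta}\ne s_{i+\theta'}\}\bigr|$$
exists and lies in $[\rho/2,\rho]$.

*Proof* We use the ergodic decomposition and Birkhoff's theorem (see Walters 1982). For a shift-invariant probability measure on $\Sigma$, write $D(j)=\Pr[s_0\ne s_j]$. Since $u^j\in\mathcal F$ whenever $u\in\mathcal F$, the sequence $s_0,s_j,\dots,s_{kj}$ has at most $a(k)$ changes for every $s\in\Sigma$. Taking expectations and letting $k\to\infty$ shows that every invariant measure satisfies
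$$D(j)\le\rho\qquad\text{for all }j.\tag{4.2}$$

For each $k$, take a member of $\Sigma$ with $a(k)$ changes between positions $0$ and $k$, and consider the uniform distribution on its first $k$ shifts. Any weak limit point of these distributions is invariant and has $D(1)=\rho$. By (4.2), one of its ergodic components also has $D(1)=\rho$. Fix that component.

Let $q\le1/2$ be the probability of the rarer value of $s_0$. Then $D(j)\le2q$ for all $j$, so $q\ge\rho/2$. Let $A_J$ be the average of $s_0,\dots,s_{J-1}$. By ergodicity,
$$\frac1{J^2}\sum_{0\le j,j'<J}D(j-j')=\mathbb E\,[2A_J(1-A_J)]\longrightarrow2q(1-q).$$
With (4.2), this gives $q\le2q(1-q)\le\rho$.

It also shows that the nonnegative numbers $2q-D(j-j')$ have average tending to $2q^2$. By Markov's inequality, for large $J$ at most $3qJ^2$ ordered pairs $(j,j')$ satisfy $D(j-j')<q$. These include the $J$ diagonal pairs. The remaining ones form a graph on $\{0,\dots,J-1\}$ of average degree at most $3qJ-1$. By Turán's theorem it has an independent set $\Theta$ of size at least $1/(3q)\ge1/(3\rho)$. If this set has only one element, replace it by $\{0,1\}$.

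In either case, $\rho/2\le D(\theta-\theta')\le\rho$ for distinct $\theta,\theta'\in\Theta$. By Birkhoff's theorem, almost every $s$ has these values as its limiting frequencies. $\square$

**Theorem 3** For every pair $(\mathcal F,\mathbb H)$ and every $0<\epsilon\le\rho/100$,
$$\Lambda(\epsilon)\ge c\,\frac{\rho\ln(2/\rho)}{\epsilon^2}.$$

*Proof* Fix a learner that meets Definition 1 with sample sizes $m$ and $\ell$. Take $s$ and $\Theta$ from Lemma 2, let $J=\max\Theta$, and put $\gamma=50\epsilon/\rho\le1/2$. Below, $o(1)$ refers to $k\to\infty$ with these quantities fixed.

Choose $h,u,x$ so that the points $x_i=u^i(x)$ satisfy $h(x_i)=s_i$ for $0\le i<k+J$. The points need not be distinct. Let $\mu$ be the law of $x_i$ for $i$ uniform in $\{0,\dots,k-1\}$, and let the source be $P=P_{\mu,h}$. For $\theta\in\Theta$ put $h_\theta=h\circ u^\theta$. By Lemma 2,
$$\rho/2-o(1)\le\mu(h_\theta\ne h_{\theta'})\le\rho+o(1)\qquad(\theta\ne\theta').\tag{4.3}$$

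The target $u^\theta[P]$ equals $P_{\nu_\theta,h_\theta}$, where $\nu_\theta$ is the law of $x_{i-\theta}$. It is therefore within total variation distance $J/k$ of $Q_\theta:=P_{\mu,h_\theta}$. Run the learner with its target data drawn from $Q_\theta$ instead, and evaluate it on $Q_\theta$. Its guarantee deteriorates by at most $(m+\ell+2)J/k=o(1)$. By (4.1), its output $g$ satisfies
$$\mathbb E\,\mu(g\ne h_\theta)\le\epsilon/\gamma+o(1)=\rho/50+o(1).$$

Draw $\theta$ uniformly, and guess it by choosing the $h_{\theta'}$ nearest to $g$ under $\mu$. By (4.3), a wrong guess requires $\mu(g\ne h_\theta)\ge\rho/4-o(1)$. By Markov's inequality, for large $k$ the guess is right with probability at least $0.9$.

All the $Q_\theta$ have the same marginal. So the source data and the unlabeled target data are independent of $(\theta,T)$, where $T$ is the labeled target sample. Apply Fact 3, with $R$ the law of $T$ for one fixed value of $\theta$. With (4.1) and (4.3), it gives
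$$0.4\ln|\Theta|\le0.9\ln|\Theta|-\mathrm{Ent}(0.9)\le I(\theta;T)\le3\ell\gamma^2(\rho+o(1)).$$
The first inequality uses $|\Theta|\ge2$ and $\mathrm{Ent}(0.9)<0.33$. Let $k\to\infty$, substitute the value of $\gamma$, and note that $\ln\max\{2,1/(3\rho)\}\ge c\ln(2/\rho)$. $\square$

**Corollary 1** A class of finite VC-dimension can be learned on the target task to every accuracy, without target labels, if and only if $\rho=0$.

Theorems 2 and 3 differ by a factor of order $d_{\max}$. That factor cannot be removed from the upper bound.

**Proposition 1** For every $d\ge1$ and every prime $p\ge17$, there is a pair $(\mathcal F,\mathbb H)$ with $d_{\max}=\text{VC-dim}(\mathbb H)=d$ and $\rho=2/p$ such that
$$\Lambda(\epsilon)\ge\frac{d\,\rho\ln(2/\rho)}{96\,\epsilon^2}\qquad\text{for all }\epsilon\le\rho/8 .$$

*Proof* Let $\mathcal X$ consist of $d$ copies of $\mathbb Z_p$, and let $\mathcal F=\mathbb Z_p^d$ rotate them independently. Let $\mathbb H=\{h_\theta:\theta\in\mathbb Z_p^d\}$, where $h_\theta$ is $1$ exactly at the point $\theta_j$ of the $j$th copy, for each $j$. This is a single orbit, of VC-dimension $d$. A nonconstant trajectory has period $p$ and two label changes per period, so $\rho=2/p$.

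Let $\mu$ be uniform, $\gamma=2p\epsilon\le1/2$ and $P=P_{\mu,h_0}$. The targets are the tasks $P_{\mu,h_\theta}$, and we draw $\theta$ uniformly. Again only the labeled target sample $T$ carries information about $\theta$.

By (4.1), each copy on which the output differs from $h_\theta$ costs at least $\gamma/(dp)=2\epsilon/d$. A learner with expected excess error at most $\epsilon$ thus recovers at least half of the $\theta_j$ in expectation. Since these coordinates are independent, Fact 3 gives
$$I(\theta;T)\ge\sum_jI(\theta_j;T)\ge d\left(\tfrac12\ln p-\ln2\right)\ge\tfrac d4\ln p .$$
Comparison with the task defined by the constant classifier $0$ gives $I(\theta;T)\le3\ell\gamma^2/p=12\ell p\epsilon^2$. Hence $\ell\ge d\ln p/(48p\epsilon^2)$. $\square$

## 5 Analysis of convex sets under shifts and dilations

Let $\mathcal X=\mathbb R^d$. Let $\mathcal F$ be either the group of shifts or the group of maps $x\mapsto\lambda x+b$ with $\lambda>0$ and $b\in\mathbb R^d$. Let $\mathbb H_{d,t}$ consist of all Boolean functions of membership in $t$ closed convex sets.

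There is a convex body in $\mathbb R^3$ whose translates have infinite VC-dimension (Naszódi and Taschuk 2010, Example 4). For such a body Theorem 1 says nothing, and the orbit is not PAC learnable from labeled target examples alone. Nevertheless, we have the following.

**Theorem 4** For $\mathbb H_{d,t}$ and $0<\epsilon\le1/200$,
$$c\,\frac{dt^2}{\epsilon^2}\le M(\epsilon)\le C\,\frac{dt^2}{\epsilon^2}.$$
The lower bound holds even when the $t$ sets are axis-aligned rectangles.

For the upper bound we align the tasks using a different family of statistics. We look for quantities that never decrease along a trajectory and that increase whenever the label changes.

**Definition 5** A *potential* for $h$ is a uniformly bounded family of functions $\phi_u:\mathcal X\to\mathbb R$, indexed by $u\in\mathcal F$, such that
$$\phi_u(u(x))-\phi_u(x)\ge\mathbf 1[h(u(x))\ne h(x)]\qquad\text{for all }u\text{ and }x.$$
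Its *deviation* is $R_m=\sup_\mu\mathbb E\sup_u|\hat\mu(\phi_u)-\mu(\phi_u)|$, where $\hat\mu$ is based on $m$ draws.

The family need not be closed under composition with $\mathcal F$. This is what allows its deviation to be small when $d_{\max}$ is infinite.

**Lemma 3** If $h$ has a potential with deviation $R_m$, then for every $\eta>0$ some learner transfers $h$ with expected loss at most $4R_m+\eta$, using at most $m$ unlabeled points from each task.

*Proof* Let $\hat\mu$ be the empirical distribution of the source sample. To classify a point $y$, insert it at a uniformly random position among $m-1$ target points, obtaining a list $y_1,\dots,y_m$. For $f'\in\mathcal F$, put
$$\Delta(f')=\sup_{u\in\mathcal F}\Bigl|\frac1m\sum_{i=1}^m\phi_u(f'(y_i))-\hat\mu(\phi_u)\Bigr| .$$
Using only the list and $\hat\mu$, choose $\hat f$ with $\Delta(\hat f)\le\inf\Delta+\eta$. Predict $h(\hat f(y))$.

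Apply Definition 5 with $u=\hat f\circ f^{-1}$ at the points $f(y_i)$. This gives
$$\frac1m\sum_i\mathbf 1[h(\hat f(y_i))\ne h(f(y_i))]\le\frac1m\sum_i\bigl(\phi_u(\hat f(y_i))-\phi_u(f(y_i))\bigr)\le\Delta(\hat f)+\Delta(f)\le2\Delta(f)+\eta .$$
When $y\sim\nu$, its position is uniform and independent of the list and of $\hat\mu$. So the expectation of the left side is the expected transfer loss. The points $f(y_i)$ are independent draws from $\mu$, so $\mathbb E\,\Delta(f)\le2R_m$. $\square$

**Lemma 4** The indicator of every closed convex set $K\subseteq\mathbb R^d$ has a potential with $R_m\le C\sqrt{d/m}$.

*Proof* We may assume that $K$ is nonempty. Let $\pi(x)$ be the point of $K$ nearest to $x$, and let $n(x)=x-\pi(x)$. The function $\frac12\operatorname{dist}(x,K)^2$ is convex and differentiable, with gradient $n(x)$. For $u(x)=\lambda x+b$, define
$$\phi_u(x)=\operatorname{sign}\langle n(x),\,u(x)-x\rangle\in\{-1,0,1\}.$$

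Fix $x$, and put $z=u(x)-x$ and $\psi(r)=\frac12\operatorname{dist}(x+rz,K)^2$. Since $u(u(x))-u(x)=\lambda z$ and $\lambda>0$,
$$\phi_u(x)=\operatorname{sign}\psi'(0),\qquad\phi_u(u(x))=\operatorname{sign}\psi'(1).$$
By convexity, $\psi'(0)\le\psi(1)-\psi(0)\le\psi'(1)$. Hence $\phi_u(u(x))\ge\phi_u(x)$. If $x\in K$ and $u(x)\notin K$, the same inequalities give $\psi'(0)=0<\psi'(1)$. If $x\notin K$ and $u(x)\in K$, they give $\psi'(0)<0=\psi'(1)$. So $(\phi_u)$ is a potential.

To bound its deviation, write
$$\langle n(x),u(x)-x\rangle=(\lambda-1)\langle n(x),x\rangle+\langle n(x),b\rangle .$$
As $u$ varies, these functions of $x$ lie in one vector space of dimension at most $d+1$, whatever the shape of $K$. The sets on which members of such a space are positive form a class of VC-dimension at most $d+1$. Each $\phi_u$ is the difference of the indicators of two of these sets, so Fact 2 applies. $\square$

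For the lower bound we need a distribution on the integers whose unit shift is hard to detect.

**Lemma 5** Let $I$ be a nonempty finite interval of integers and $k\ge1$ an integer. Define a probability distribution on $\mathbb Z$ by
$$w_i=Z^{-1}\max\{0,\,1-\operatorname{dist}(i,I)/k\}^2 .$$
Then $|I|\le Z\le|I|+k$. The total variation distance between $m$ draws from $(w_i)$ and $m$ draws from $(w_{i+1})$ is at most $\sqrt{2m/(kZ)}$.

*Proof* The terms outside $I$ contribute $2\sum_{j<k}(j/k)^2\le k$ to $Z$. Exactly $2k$ of the differences $\sqrt{w_{i+1}}-\sqrt{w_i}$ are nonzero, and each has absolute value $1/(k\sqrt Z)$. Hence the Hellinger affinity is $A=\sum_i\sqrt{w_iw_{i+1}}=1-1/(kZ)$. The distance in question is at most $\sqrt{1-A^{2m}}\le\sqrt{2m/(kZ)}$. $\square$

*Proof of Theorem 4* If $h\in\mathbb H_{d,t}$ changes its value between $x$ and $u(x)$, then so does membership in one of its $t$ sets. The sum of the $t$ potentials from Lemma 4 is therefore a potential for $h$, with deviation at most $Ct\sqrt{d/m}$. Lemma 3, with $\eta=\epsilon/2$, gives the upper bound.

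For the lower bound, let $L\ge1$ be an integer and put $k=tL$. Let $h(x)$ be the parity of the number of rectangles
$$K_r=[-4dk,\ rL]^d,\qquad r=0,\dots,t-1,$$
that contain $x$. Take $w$ from Lemma 5 with $I=\{-2dk,\dots,k\}$, so that $2dk\le Z\le(2d+3)k$. Let $\mu=w^{\otimes d}$. For $\theta\in\{0,1\}^d$, let the transformation be $y\mapsto y+\theta$. The target marginal $\nu_\theta$ is then the law of $x-\theta$ for $x\sim\mu$, and the correct label of $y$ is $h(y+\theta)$.

Consider the disjoint sets
$$E_j=\bigl\{y\in\mathbb Z^d:\ y_j\in\{0,L,\dots,(t-1)L\},\ \ -2dk\le y_i\le-1\text{ for all }i\ne j\bigr\},\qquad j=1,\dots,d.$$
For $y\in E_j$, all coordinates of $y+\theta$ lie in $I$, so $\nu_\theta(\{y\})=Z^{-d}$ for every $\theta$. Consequently
$$\nu_\theta(E_j)=\frac tZ\Bigl(\frac{2dk}Z\Bigr)^{d-1}\ge\frac{e^{-3/2}}{5dL}\ge\frac1{25dL}.$$
For $y\in E_j$, changing $\theta_j$ changes the membership of $y+\theta$ in exactly one rectangle, and so flips the correct label.

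Suppose $m\le dk^2/4$, and let $\theta,\theta'$ differ only in coordinate $j$. For any classifier, its losses on $E_j$ under $\theta$ and under $\theta'$ add up to $\nu_\theta(E_j)$. By Lemma 5, the two laws of the learner's input are within total variation distance $1/2$. So the two expected losses on $E_j$ add up to at least $\nu_\theta(E_j)/2$. Averaging over $\theta$ and summing over $j$, we obtain
$$\max_\theta\ \mathbb E\,[\text{transfer loss}]\ge\frac1{100L}\qquad\text{whenever }m\le dt^2L^2/4.\tag{5.1}$$
Take $L=\lfloor1/(200\epsilon)\rfloor$. $\square$

We can now return to axis-aligned rectangles under shifts. They have VC-dimension $2d$, so Fact 2 and Theorem 4 with $t=1$ give the following.

**Corollary 2** For axis-aligned rectangles in $\mathbb R^d$ and any number of tasks related by shifts, expected excess error at most $\epsilon$ on each task is achievable from $O(d/\epsilon^2)$ labeled examples of one task and $O(d/\epsilon^2)$ unlabeled examples of each task.

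## 6 Analysis of $M(\epsilon)$

The limit of $a(k)/k$ decides whether labels are needed. We now show that, when $d_{\max}$ is finite, the speed of convergence decides how much unlabeled data is needed in their place. Put
$$\kappa(\epsilon)=\min\{k\ge1:a(k)\le\epsilon k\}.$$

**Theorem 5** For every pair $(\mathcal F,\mathbb H)$,
$$\frac{(\kappa(12\epsilon)-1)^2}8\le M(\epsilon)\le C\,d_{\max}\frac{\kappa(\epsilon/8)^2}\epsilon\ln\frac{2\kappa(\epsilon/8)}\epsilon .$$
Moreover, $M(\epsilon)>k^2/8$ for every $k$ with $a(k)>12\epsilon k$.

*Proof* For the upper bound we may assume that $d_{\max}$ and $k=\kappa(\epsilon/8)$ are finite. Apply Theorem 1 with $\beta=\sqrt{\epsilon/8}/(4k)$ and $\delta=\epsilon/4$. The transfer loss is then at most $\epsilon/2$ with probability at least $1-\epsilon/2$.

The lower bound follows from the last assertion, which we now prove. Choose $h,u,x$ attaining $a(k)$, and put $x_i=u^i(x)$. Take $w$ from Lemma 5 with $I=\{0,\dots,k\}$, so that $k\le Z\le3k$. Let $\mu$ be the law of $x_i$ for $i\sim w$. The transfer losses of a classifier $g$, when $f$ is the identity and when $f=u$, are respectively
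$$\sum_iw_i\,\mathbf 1[g(x_i)\ne h(x_i)]\qquad\text{and}\qquad\sum_iw_{i+1}\,\mathbf 1[g(x_i)\ne h(x_{i+1})] .$$
Their sum is at least $a(k)/Z\ge a(k)/(3k)$. If $m\le k^2/8$, Lemma 5 shows that the two laws of the input are within total variation distance $1/2$. One of the two expected losses is then at least $a(k)/(12k)>\epsilon$. $\square$

Thus, for a fixed pair with finite $d_{\max}$, label-free transfer takes polynomially many points in $1/\epsilon$ if and only if $\kappa(\epsilon)$ is polynomially bounded. The cost can also be finite but arbitrarily large.

**Proposition 2** For every function $G:(0,1]\to\mathbb R$, there is a pair with $\text{VC-dim}(\mathbb H)\le2$ and $\rho=0$ such that $M(\epsilon)>G(\epsilon)$ along a sequence $\epsilon\to0$.

*Proof* Take one copy of $\mathbb Z$ for each prime $p$, and let $\mathcal F=\mathbb Z$ shift all the copies together. Choose positive integers $N_p$, and let $\mathbb H$ consist of the shifts of the sets $\{0,p,\dots,N_pp\}$, each in its own copy. A shattered set lies in one residue class of one copy, where the hypotheses are intervals. So the VC-dimension is at most $2$.

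Consider $k$ steps of a trajectory in the $p$th copy. If $p$ divides the step, there are at most two changes. Otherwise there are at most $\min\{2k/p+2,\,2N_p+2\}$. Using the first of these bounds for large primes and the second for the finitely many others gives $\rho=0$.

On the other hand, unit steps show that $a(pN_p)\ge2N_p$. By Theorem 5, $M(1/(7p))>(pN_p)^2/8$, and the $N_p$ may be chosen as large as we wish. $\square$

Finally, Theorem 4 might suggest that bounded alternation suffices with no assumption on $d_{\max}$. It does not, even for shifts of the line.

**Proposition 3** Let $\mathcal F$ be the shifts of $\mathbb R$. There is a countable set whose orbit satisfies $a(k)\le2$ for all $k$, and $M(\epsilon)=\infty$ for all $\epsilon<1/100$.

*Proof* Let $\xi_1,\xi_2,\dots$ be real numbers that are linearly independent over $\mathbb Q$, and let $V$ be their rational span. Let $h$ be the indicator of the members of $V$ all of whose coordinates are at most $0$.

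If an arithmetic progression has two terms in $V$, it lies entirely in $V$. Its coordinates are then affine functions of the index, so $h=1$ on an interval of indices. Any other progression meets $V$ at most once. Hence $a(k)\le2$.

The map $y\mapsto\sum_{j\le d}y_j\xi_j$ embeds $\mathbb Z^d$ additively in $\mathbb R$. Under this embedding, $h$ agrees, on the support of $\mu$, with the classifier in the proof of Theorem 4 for $t=L=1$. By (5.1), the worst-case expected loss is at least $1/100$ whenever $m\le d/4$. Since $d$ is arbitrary, no finite $m$ suffices. $\square$

## 7 Conclusions and future work

For $\mathcal F$-related tasks and a class of finite VC-dimension, target labels are needed exactly when iterating one transformation can change labels at a positive rate. That rate determines the label complexity for small $\epsilon$ up to a factor of order $d_{\max}$. When the rate is zero, the speed at which $a(k)/k$ tends to zero controls the amount of unlabeled data required. For convex sets under shifts and dilations, unlabeled data suffice at the optimal rate $d/\epsilon^2$, even when the orbit is not learnable from labeled target examples alone.

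Three questions remain open. The first is whether the factor $1/\epsilon$ in the upper bound of Theorem 5 is ever necessary. The second is to characterize label-free transfer when $d_{\max}$ is infinite, where Theorem 4 and Proposition 3 show that $a(k)$ alone does not decide the matter. The third concerns the form of the learner. We have not addressed running time, and the learner of Lemma 3 chooses a new transformation for each test point. It would be interesting to know whether a single transformation can always be found for convex sets, and whether it can be found efficiently.
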